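# Cost Independent Bounds for Stochastic Dynamic Programs with General Basis Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linear programming approach to approximate dynamic programming, the value function is restricted to the span of $M$ basis functions, and the solution usually depends on the cost vector of the program. Park et al. (2011) showed that this dependence disappears under hard state aggregation and asked which other bases share the property. We give a necessary and sufficient condition, valid for all transition probabilities, every discount factor $\lambda$, and every basis whose span contains the constants. We then extend their theorem to a class of overlapping bases, called leaky aggregations, for which the restricted program is the exact program of an $M$-state Markov decision process. As a key result, we prove that no other basis has the property when $\lambda<1/2$, so that the property can be decided in polynomial time. A quantitative form of this converse holds for every $\lambda$, while the exact form fails for $\lambda\ge 1-1/\sqrt5$. Finally, for each fixed rational $\lambda>(\sqrt5-1)/2$, deciding the property is coNP-complete, even for soft aggregation of an uncontrolled Markov chain.

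## 1. Introduction

The linear programming (LP) formulation of a Markov decision process (MDP) goes back to Manne (1960) and d'Epenoux (1963). Schweitzer and Seidmann (1985) reduced its dimension by confining the value function to the span of a few basis functions. Every feasible point of this restricted LP is an upper bound on the optimal value function. Which bound is returned depends, in general, on the cost vector, also known as the vector of state-relevance weights (de Farias and Van Roy 2003). Choosing these weights remains an active subject (Pakiman et al. 2025, Li et al. 2026).

Park et al. (2011, Theorem 1) found a case in which no choice is needed. If the basis functions are the indicators of a partition of the states (hard aggregation), then for any reward the feasible set has a least element, and this element is optimal for every non-negative cost vector. They suggested that such independence points to an MDP of reduced order inside the constraints. They also posed the problem of finding all the bases for which it holds. We are not aware of an earlier solution to this problem.

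The closest general theory is that of Cottle and Veinott (1972), who relate least elements of polyhedra to non-negative basis inverses and to Leontief matrices. Our criterion and our sufficient condition build on those ideas and on standard parametric LP arguments (Walkup and Wets 1969). Morris (2012) and Klaus (2014) show how to transform certain problems with a given block structure into discounted MDPs. Here no block structure is given, and the main task is to decide when cost independence forces one. Our hardness result is related to the NP-completeness of degeneracy testing (Chandrasekaran et al. 1982). That result does not settle the question for Bellman inequalities with a fixed discount factor, where the complexity turns out to depend on the value of the factor.

The contributions of this paper are the following.

- A basis of dimension $M$ is cost independent if and only if a certain family of sets of state-action pairs cannot be met by fewer than $M$ pairs (Theorem 1).
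- The theorem of Park et al. extends to leaky aggregations, whose basis functions may overlap (Theorem 2). These can be recognized in polynomial time (Theorem 4).
- For $\lambda<1/2$, leaky aggregations account for all cost independent bases. For every $\lambda$, a cost independent span contains at least $(1-\lambda)^4M$ functions with the sign structure of an aggregation (Theorem 3). The constant $1/2$ cannot be raised beyond $1-1/\sqrt5\approx0.553$, and it is exactly optimal if constraints may be sub-sampled.
- For each fixed rational $\lambda>(\sqrt5-1)/2\approx0.618$, deciding cost independence is coNP-complete (Theorem 5).

Section 2 fixes the model. Section 3 contains the structural results, and Section 4 treats the recognition problem. Section 5 gives the examples that limit the converse, and Section 6 concludes. The proofs of two lemmas and two claims are in the Appendix.

## 2. Stochastic Dynamic Programming

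Let $\mathcal S$ be a finite state space, let $\mathcal U_x$ be the finite non-empty set of actions at $x$, and let $\lambda\in[0,1)$. The transition probabilities are $P_u(x,y)$. We denote the set of state-action pairs by $\Omega$, so that a reward is a vector $R\in\mathbb R^\Omega$. For $s=(x,u)\in\Omega$ and $f\in\mathbb R^{\mathcal S}$, write
$$
x_s=x,\qquad P_sf=\sum_yP_u(x,y)f(y),\qquad \Delta f(s)=\frac{f(x_s)-\lambda P_sf}{1-\lambda}.
$$
Thus $\Delta\mathbf 1=\mathbf 1$, and the Bellman inequalities read $(1-\lambda)\Delta V\ge R$. Inequalities between vectors are componentwise, and $c>0$ means that every entry is positive. We will use the usual minimum principle.

**Lemma 1.** *If $\Delta f\ge0$, then $f\ge0$.*

*Proof of Lemma 1.* Choose $s$ such that $x_s$ minimizes $f$. Then $P_sf\ge f(x_s)$, and so $0\le\Delta f(s)\le f(x_s)$. ∎

### 2.1. Linear Programming Approach

Let $\Phi$ be an $|\mathcal S|\times M$ matrix of rank $M$, with column span $\mathcal L$. We assume throughout that $\mathbf 1\in\mathcal L$. This is the standard feasibility assumption. It holds for hard aggregation, and more generally for *soft aggregation*, in which the rows of $\Phi$ are probability vectors (Singh et al. 1995). For $c\ge0$, the restricted LP is
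$$
RLP(c):\qquad \min\ c^TV\quad\text{subject to}\quad V\in\mathcal L,\quad(1-\lambda)\Delta V\ge R.
$$
Large constant functions are feasible. By Lemma 1, every feasible $V$ is bounded below by $\min_sR(s)/(1-\lambda)$. Hence the dual feasible set
$$
D(c)=\Big\{\mu\in\mathbb R^\Omega_+:\ \sum_s\mu_s\Delta f(s)=c^Tf\ \text{ for all }f\in\mathcal L\Big\}\tag{1}
$$
is non-empty. Taking $f=\mathbf 1$ shows that it is bounded.

**Definition 1.** Given $P$ and $\lambda$, the space $\mathcal L$ (or the basis $\Phi$) is *cost independent* if, for every reward $R$, a single vector is optimal for $RLP(c)$ for all $c\ge0$.

Equivalently, the feasible set has a least element for every $R$. That element is then the only optimal solution whenever $c>0$. This is the property that Park et al. proved for hard aggregation.

## 3. Bounds using General Basis Functions

For a non-zero $f\in\mathcal L$ with $f\ge0$, we call
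$$
\operatorname{src}(f)=\{s\in\Omega:\ \Delta f(s)>0\}
$$
a *source set*. It is non-empty, by Lemma 1 applied to $-f$. A *transversal* is a subset of $\Omega$ that meets every source set. Let $\tau$ be the smallest size of a transversal, and let $\nu$ be the largest number of pairwise disjoint source sets. Clearly $\nu\le\tau$. Neither number involves the reward or the cost vector.

### 3.1. Restricted Linear Program

The next two lemmas, proved in the Appendix, link transversals to the dual program.

**Lemma 2.** *A set $T\subseteq\Omega$ is a transversal if and only if it contains the support of some $\mu\in D(c)$ for some $c>0$. Every transversal contains a transversal $T'$ such that the functionals $f\mapsto\Delta f(s)$, $s\in T'$, are linearly independent on $\mathcal L$. In particular, $\tau\le M$.*

When $\tau=M$, we call a transversal with $M$ elements a *base*.

**Lemma 3.** *Suppose that $\tau=M$, and let $B$ be a base.*

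*(a) There are unique functions $g_r\in\mathcal L$, $r\in B$, with $\Delta g_r(s)=\delta_{rs}$ for $s\in B$. They are non-negative, they sum to $\mathbf 1$, and*
$$
f=\sum_{r\in B}\Delta f(r)\,g_r\qquad\text{for all }f\in\mathcal L.\tag{2}
$$

*(b) Given $s\in\Omega$, let $t$ minimize $\mathbf 1^Tg_r/\Delta g_r(s)$ over the $r\in B$ with $\Delta g_r(s)>0$. Then $(B\setminus\{t\})\cup\{s\}$ is a base, and*
$$
\Delta g_t(s)\,g_r\ \ge\ \Delta g_r(s)\,g_t\qquad\text{for all }r\in B.\tag{3}
$$

*(c) If $h\in\mathcal L$ has a positive entry, then $\{s:\Delta h(s)>0\}$ contains a source set.*

We write $t(s)$ for the element $t$ in part (b), with ties broken arbitrarily. The criterion can now be stated.

**Theorem 1.** *The space $\mathcal L$ is cost independent if and only if $\tau=M$. In other words, it is cost independent if and only if, for every set $T$ of fewer than $M$ state-action pairs, some non-zero $f\ge0$ in $\mathcal L$ satisfies $f(x_s)\le\lambda P_sf$ for all $s\in T$.*

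*Proof of Theorem 1.* Let $\tau=M$ and fix $R$. Let $\hat V$ be optimal for $RLP(\mathbf 1)$, and let $\mu$ be an optimal vertex of $D(\mathbf 1)$. The support $B$ of $\mu$ has at most $M$ elements and is a transversal by Lemma 2, so it is a base. By complementary slackness, the constraints in $B$ are tight at $\hat V$. Hence, for every feasible $V$,
$$
V-\hat V=\sum_{r\in B}\Delta(V-\hat V)(r)\,g_r\ge0 .
$$
So $\hat V$ is the least feasible element.

Now let $T$ be a transversal with $|T|<M$. By Lemma 2, there are $c>0$ and $\mu\in D(c)$ supported in $T$. Put $R=0$ on $T$ and $R=-1$ elsewhere. By (1), every feasible $V$ has $c^TV\ge0$. Since $|T|<M$, some non-zero $h\in\mathcal L$ has $\Delta h=0$ on $T$, and (1) gives $c^Th=0$. For small $\varepsilon>0$, both $0$ and $\varepsilon h$ are feasible, and so both are optimal for $RLP(c)$. A least element would be the only optimal solution. Therefore none exists. ∎

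### 3.2. Leaky Aggregation

The simplest way to ensure $\tau=M$ is to have $\nu=M$. We now describe the bases for which this happens.

**Definition 2.** A *leaky aggregation* is an $|\mathcal S|\times M$ matrix $\Psi=(\psi_1,\dots,\psi_M)$ whose rows are probability vectors, and for which $\Omega$ has a partition into non-empty classes $\Omega_1,\dots,\Omega_M$ with
$$
\psi_i(x_s)\le\lambda P_s\psi_i\qquad\text{whenever }s\notin\Omega_i.\tag{4}
$$

Hard aggregation is the case in which the left side of (4) is always zero.

**Theorem 2.** *The following statements are equivalent, and each implies that $\mathcal L$ is cost independent.*

*(i) $\nu=M$.*

*(ii) $\mathcal L$ is spanned by a leaky aggregation.*

*(iii) $\mathcal L$ has a basis $\Psi\ge0$ such that, for $V=\Psi v$, the constraints of $RLP$ are the Bellman inequalities of an $M$-state MDP,*
$$
v(i)\ge R(s)+\lambda\sum_{j=1}^M\tilde P_s(j)\,v(j),\qquad s\in\Omega_i,\quad i=1,\dots,M,\tag{5}
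$$
*where the sets $\Omega_i$ partition $\Omega$, and neither they nor the probability vectors $\tilde P_s$ depend on $R$.*

*Proof of Theorem 2.* Cost independence follows from (i), the inequalities $\nu\le\tau\le M$, and Theorem 1. We prove the equivalence in three steps.

1. *(i) implies (ii).* Let $f_1,\dots,f_M$ have disjoint source sets $\Omega_1,\dots,\Omega_M$. We first show that if $\sum_iw_if_i=\beta\mathbf 1$ with $\beta\ge0$, then $w\ge0$. Put $f^+=\sum_{w_i>0}w_if_i$ and $f^-=\sum_{w_i<0}|w_i|f_i$, so that $\Delta f^+\ge\Delta f^-$. If $\Delta f^-(s)>0$, then also $\Delta f^+(s)>0$, and $s$ lies in two of the source sets. This is impossible, so $\Delta f^-\le0$. Lemma 1 gives $f^-\le0$, and hence $w\ge0$.

   Applying this to $w$ and $-w$ with $\beta=0$ shows that the $f_i$ are linearly independent. They therefore span $\mathcal L$, and $\mathbf 1=\sum_iw_if_i$ with $w\ge0$. Since $\sum_iw_i\Delta f_i(s)=1$, each $s$ lies in some $\Omega_i$ with $w_i>0$. The sets $\Omega_i$ are non-empty and disjoint, so they partition $\Omega$ and $w>0$. The functions $\psi_i=w_if_i$ satisfy Definition 2.

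2. *(ii) implies (iii).* Let $s\in\Omega_i$. For $j\ne i$, set $\tilde P_s(j)=P_s\psi_j-\psi_j(x_s)/\lambda$ if $\lambda>0$, and $\tilde P_s(j)=0$ if $\lambda=0$. By (4), $0\le\tilde P_s(j)\le P_s\psi_j$. Hence $\tilde P_s(i)=1-\sum_{j\ne i}\tilde P_s(j)$ completes a probability vector. The identity
$$
\psi_j(x_s)-\lambda P_s\psi_j=\delta_{ij}-\lambda\tilde P_s(j)
$$
holds for $j\neq i$ by construction. It then holds for $j=i$, because both sides sum over $j$ to $1-\lambda$. This gives (5).

3. *(iii) implies (i).* In (5), the coefficient of $v(j)$ in the constraint $s\in\Omega_i$ is $\delta_{ij}-\lambda\tilde P_s(j)$. It is positive exactly when $j=i$. So $\operatorname{src}(\psi_j)=\Omega_j$ for every $j$. ∎

**Remark 1.** Any partition $\mathcal S_1,\dots,\mathcal S_M$ of the states can be softened without losing independence. Put $\kappa=\lambda/(1+\lambda)$, and let $\Psi$ be any soft aggregation with
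$$
\psi_i(x)\le\kappa\min_uP_u(x,\mathcal S_i)\qquad\text{for }x\notin\mathcal S_i .
$$
The entries restricted in this way sum to at most $\kappa$ in each row, so $\psi_i\ge1-\kappa$ on $\mathcal S_i$. For $s=(x,u)$ it follows that $\lambda P_s\psi_i\ge\kappa P_u(x,\mathcal S_i)$, which gives (4). If $\lambda>0$ and all the probabilities $P_u(x,\mathcal S_i)$ are positive, this family has non-empty interior among soft aggregations.

**Remark 2.** The larger class can give strictly better bounds with the same number of variables. Suppose there is one action, and let $E$ be a hard aggregation matrix. Then $\Psi=(1-\lambda)(I-\lambda P)^{-1}E$, an aggregated form of the successor representation of Dayan (1993), is leaky because $\Delta\Psi=E$. If the reward is constant on each cell, the span of $\Psi$ contains the value function, and the bound is exact. The bound from $E$ is exact only if the value function itself is constant on each cell.

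### 3.3. Necessity of a Reduced Order MDP

By Theorems 1 and 2, cost independence comes from a reduced order MDP of the form (5) precisely when $\tau=M$ is accompanied by $\nu=M$. Our main structural result compares these two numbers.

**Theorem 3.** *Let $\mathcal L$ be cost independent. Then $\nu\ge(1-\lambda)^4M$. If $\lambda<1/2$, then $\nu=M$. Consequently, for $\lambda<1/2$, a space is cost independent if and only if it is spanned by a leaky aggregation.*

*Proof of Theorem 3.* The idea is to attach a source set to each element of a base, and to show that two of these sets can meet only if enough weight is carried by a single discounted transition. We use a base of largest determinant, a device familiar from Auerbach bases and barycentric spanners (Awerbuch and Kleinberg 2008). By Theorem 1, $\tau=M$, so Lemma 3 applies.

1. *Choice of the base.* Let $\phi_1,\dots,\phi_M$ be the columns of $\Phi$. Choose a base $B$ that maximizes the absolute determinant of the matrix $(\Delta\phi_j(r))_{r\in B,\,j\le M}$. This determinant is non-zero by (2). Also by (2),
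$$
\Delta\phi_j(s)=\sum_{r\in B}\Delta g_r(s)\,\Delta\phi_j(r).
$$
So replacing $t(s)$ by $s$ multiplies the absolute determinant by $\Delta g_{t(s)}(s)$. The result is again a base, and therefore
$$
0<\Delta g_{t(s)}(s)\le1\qquad\text{for all }s\in\Omega.\tag{6}
$$

2. *One source set for each element of the base.* For distinct $r,t\in B$, the definition of $\Delta$ gives
$$
g_t(x_t)=1-\lambda+\lambda P_tg_t\ge1-\lambda,\qquad g_r(x_t)=\lambda P_tg_r.\tag{7}
$$
Put $\gamma_r=\max_xg_r(x)$, which is at least $1-\lambda$, and let
$$
N_r=\{s\in\Omega:\ \Delta g_r(s)\ge\gamma_r\}.
$$
For $\varepsilon>0$, the function $h=g_r-(\gamma_r-\varepsilon)\mathbf 1$ lies in $\mathcal L$ and has a positive entry. If $\varepsilon$ is small, then $\{s:\Delta h(s)>0\}=N_r$. By Lemma 3(c), $N_r$ contains a source set.

3. *A condition for overlap.* Suppose that $s\in N_r$ and $t=t(s)\ne r$. Evaluating (3) at $x_t$ and using (6) and (7), we get
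$$
\lambda P_tg_r=g_r(x_t)\ \ge\ \Delta g_t(s)\,g_r(x_t)\ \ge\ \Delta g_r(s)\,g_t(x_t)\ \ge\ (1-\lambda)\gamma_r.\tag{8}
$$

4. *The case $\lambda<1/2$.* Since $P_tg_r\le\gamma_r$ and $\gamma_r>0$, inequality (8) requires $\lambda\ge1/2$. So for $\lambda<1/2$, every $s\in N_r$ has $t(s)=r$. The $M$ sets $N_r$ are then disjoint, and $\nu=M$. The last assertion of the theorem follows from Theorem 2.

5. *General $\lambda$.* For $t\in B$, let $J_t$ consist of $t$ and all $r\in B\setminus\{t\}$ with $\lambda P_tg_r\ge(1-\lambda)^2$. The numbers $P_tg_r$, $r\in B$, are non-negative and sum to one. Hence $|J_t|\le1+K$, where $K=\lambda/(1-\lambda)^2$.

   Form a graph on $B$ by joining distinct $r,r'$ when $N_r\cap N_{r'}\ne\emptyset$. If $s$ lies in this intersection, then (8) shows that $r,r'\in J_{t(s)}$. The graph thus has at most $MK(K+1)/2$ edges. By Turán's theorem, a graph with $M$ vertices and average degree $d$ has at least $M/(1+d)$ pairwise non-adjacent vertices. Together with step 2, this gives
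$$
\nu\ge\frac{M}{1+K+K^2}\ge\frac{M}{(1+K)^2}\ge(1-\lambda)^4M,
$$
where the last inequality uses $(1-\lambda)^2+\lambda\le1$. ∎

**Remark 3.** In a leaky aggregation, $s\in\Omega_i$ implies $\Delta\psi_i(s)\ge1$ and hence $\psi_i(x_s)\ge1-\lambda$. For $\lambda<1/2$, at most one index $i$ can satisfy this at a given state. All actions at a state then belong to the same class, and the classes come from a partition of the states.

The bases in Remarks 1 and 2 use knowledge of the dynamics. Some such knowledge is unavoidable.

**Corollary 1.** *Fix any $\lambda\in[0,1)$. A space $\mathcal L$ is cost independent for every choice of transition probabilities if and only if it is spanned by a hard aggregation.*

*Proof of Corollary 1.* Sufficiency is the theorem of Park et al. For necessity, make every state absorbing. Then $\Delta f(s)=f(x_s)$ whatever the discount factor, so by Theorem 1 the space is also cost independent at discount factor $0$. By Theorem 3, it is spanned by a matrix satisfying Definition 2 with $\lambda=0$. Such a matrix is a hard aggregation. ∎

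## 4. Recognition Problem

### 4.1. Problem Statement

We are given rational transition probabilities and a rational matrix $\Phi$, both listed explicitly. For a rational discount factor $\lambda$, we ask whether $\mathcal L$ is cost independent. No partition is supplied, and an aggregation may be hidden by a change of basis.

**Theorem 4.** *For any $\lambda$, one can decide in polynomial time whether $\mathcal L$ is spanned by a leaky aggregation. Hence, for $\lambda<1/2$, cost independence can be decided in polynomial time.*

*Proof of Theorem 4.* Compute a vertex of $D(\mathbf 1)$ and let $B$ be its support. If $|B|<M$, then $\nu\le\tau<M$ and we reject. Otherwise the $M$ functionals indexed by $B$ are linearly independent. We can then compute the functions $g_r$, which sum to $\mathbf 1$, and the map $t(\cdot)$ from their definitions in Lemma 3. For each $r\in B$, test the feasibility of the linear system
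$$
f\in\mathcal L,\qquad f\ge0,\qquad\mathbf 1^Tf=1,\qquad\Delta f(s)\le0\ \text{ whenever }t(s)\ne r .
$$
Accept if and only if all $M$ systems are feasible. In that case their solutions have disjoint source sets, so $\nu=M$.

Conversely, suppose that $\mathcal L$ is spanned by a leaky aggregation. Its classes are $M$ disjoint source sets, so every base contains exactly one element of each class. Both $B$ and $(B\setminus\{t(s)\})\cup\{s\}$ are bases. Hence $t(s)$ is the element of $B$ in the class of $s$, and the normalized functions $\psi_i$ solve the $M$ systems. The second assertion follows from Theorem 3. ∎

### 4.2. Hardness for a Fixed Discount Factor

The situation is different at larger discount factors, including the value $0.9$ used in the patrol example of Park et al.

**Theorem 5.** *Fix a rational $\lambda$ with $(\sqrt5-1)/2<\lambda<1$. Deciding cost independence is coNP-complete. This remains true when there is one action per state and $\Phi$ is a soft aggregation.*

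The proof rests on the following construction. Take a formula in conjunctive normal form with $n$ variables and $m\ge1$ non-empty clauses, and write $\bar\ell$ for the negation of a literal $\ell$. We use $M=2n+m+2$ basis functions. Their coefficients are $v_0$, $v_\star$, one $v_\ell$ for each literal, and one $v_C$ for each clause. Put
$$
H=\frac{\lambda}{1+\lambda+\lambda^2},\qquad\eta=\Big(1-\frac1m\Big)H,\qquad\bar v=\frac1m\sum_Cv_C .
$$
There are three states $o,p,q$, two states $a_\ell,b_\ell$ for each literal, and a state $z_{C,\ell}$ for each clause $C$ and each $\ell\in C$. Every state has one action, so we identify $\Omega$ with $\mathcal S$. In the table below, the second column defines $\Phi$ and the third defines the transitions. The fourth follows by substitution.

| State | Value of $f=\Phi v$ | Next state | $\Delta f$ |
|---|---|---|---|
| $o$ | $v_0$ | $o$ | $v_0$ |
| $a_\ell$ | $\lambda v_0+(1-\lambda)v_\ell$ | $o$ | $v_\ell$ |
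| $b_\ell$ | $(1-\lambda+\lambda^2)v_0+\lambda(1-\lambda)v_\ell$ | $a_{\bar\ell}$ | $v_0+\lambda(v_\ell-v_{\bar\ell})$ |
| $z_{C,\ell}$ | $\lambda^2v_0+(1-\lambda^2)v_C$ | $a_\ell$ | $(1+\lambda)v_C-\lambda v_\ell$ |
| $p$ | $\lambda^3v_0+(1-\lambda^3)v_\star$ | $z_{C,\ell}$, with $C$ uniform and then $\ell\in C$ uniform | $(1+\lambda+\lambda^2)v_\star-\lambda(1+\lambda)\bar v$ |
| $q$ | $\dfrac{\eta v_0+v_\star}{1+\eta}$ | $o$ | $\dfrac{v_\star-(\lambda+\lambda\eta-\eta)v_0}{(1+\eta)(1-\lambda)}$ |

The rows of $\Phi$ are probability vectors. The values of $f$ at $o$, $a_\ell$, $z_{C,\ell}$ and $p$ determine $v$, so $\Phi$ has rank $M$. We need two claims about this instance, both proved in the Appendix.

**Claim 1.** *If the formula is satisfiable, then $\tau<M$.*

**Claim 2.** *If the formula is unsatisfiable and $\lambda^2+\lambda\ge1$, then $\tau=M$.*

*Proof of Theorem 5.* By Theorem 1, a transversal $T$ with $|T|<M$ certifies that $\mathcal L$ is not cost independent. The certificate is checked in polynomial time by verifying that no $f\in\mathcal L$ satisfies $f\ge0$, $\mathbf 1^Tf=1$ and $\Delta f\le0$ on $T$. So the problem is in coNP.

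The instance above can be built in polynomial time, and the hypothesis on $\lambda$ gives $\lambda^2+\lambda>1$. By the two claims and Theorem 1, the instance is cost independent if and only if the formula is unsatisfiable. ∎

**Remark 4.** Suppose that NP $\ne$ coNP. Then, in this range of $\lambda$, the cost independent bases cannot be characterized by the existence of any structure that has polynomial size and can be verified in polynomial time. A change of basis leading to a reduced order MDP is one such structure.

## 5. Examples

We now show that the constant $1/2$ in Theorem 3 is close to the best possible.

**Proposition 1.** *For every $\lambda\in[1-1/\sqrt5,\,1)$, there is a five-state Markov chain with a three-dimensional cost independent space that is not spanned by a leaky aggregation.*

*Proof of Proposition 1.* Let $\mathcal S=\mathbb Z_5$, and let the chain move from $x$ to $x+2$ or $x-2$ with equal probability. Let $\mathcal L$ be spanned by $1$, $\cos(2\pi x/5)$ and $\sin(2\pi x/5)$. It contains the non-negative functions $f_j(x)=1-\cos(2\pi(x-j)/5)$, and
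$$
(1-\lambda)\Delta f_j(x)=1-\lambda-\Big(1+\lambda\cos\frac\pi5\Big)\cos\frac{2\pi(x-j)}5 .
$$
This is negative at $x=j$ and positive at $x=j\pm2$. At $x=j\pm1$ it equals $(5-\sqrt5-5\lambda)/4\le0$. Thus $\operatorname{src}(f_j)=\{j+2,j+3\}$.

These sets are the five edges of a cycle, and two states meet at most four of them. So $\tau=3=M$, and $\mathcal L$ is cost independent. If there were three disjoint source sets, one would be a singleton. By rotational symmetry every singleton would then be a source set, giving $\tau=5$. Hence $\nu<3$. ∎

**Remark 5.** In practice one often keeps only a subset of the constraints. The proofs of Theorems 1–3 remain valid with $\Omega$ replaced by any subset for which Lemma 1 holds on $\mathcal L$. In this wider setting, the converse already fails at $\lambda=1/2$.

To see this, let $e_j=(\cos(2\pi j/5),\sin(2\pi j/5))$ and $\rho=\cos(\pi/5)$. Take as states the vertices $-e_j$ of a regular pentagon and the midpoints $\rho e_j$ of its edges. Let $\mathcal L$ consist of the affine functions. Let $\rho e_j$ move to $-e_j$, and keep only the five constraints at the midpoints. For $\lambda=1/2$,
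$$
\Delta f(\rho e_j)=f\big((2\rho+1)e_j\big).
$$
All states lie in the convex hull of the points $(2\rho+1)e_j$, so Lemma 1 holds on $\mathcal L$. Since $(2\rho+1)\cos(2\pi/5)=\rho$, the non-negative function $f_j(z)=\rho-e_j^Tz$ has source set $\{\rho e_{j+2},\rho e_{j+3}\}$. As in Proposition 1, $\tau=3$ and $\nu<3$.

## 6. Conclusions

The restricted LP is independent of its cost vector, for all rewards, exactly when $\tau=M$. It is the exact LP of an $M$-state MDP in a non-negative basis exactly when $\nu=M$, and the spaces with this property are those spanned by leaky aggregations. For $\lambda<1/2$ the two conditions coincide and can be tested efficiently. For $\lambda>(\sqrt5-1)/2$ the second can still be tested efficiently, while the first is coNP-complete.

Two ranges remain undecided. When all constraints are kept, we do not know whether the two conditions coincide for $1/2\le\lambda<1-1/\sqrt5$. We also do not know the complexity of recognition for $1/2\le\lambda<(\sqrt5-1)/2$.

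## Appendix

### A. Proofs of the lemmas in Section 3.1

*Proof of Lemma 2.* Let $c>0$, and let $\mu\in D(c)$ be supported in $T$. For any non-zero $f\ge0$ in $\mathcal L$, we have $\sum_{s\in T}\mu_s\Delta f(s)=c^Tf>0$. Hence $T$ meets $\operatorname{src}(f)$.

Conversely, let $T$ be a transversal. The program
$$
\max\{\mathbf 1^Tf:\ f\in\mathcal L,\ f\ge0,\ \Delta f(s)\le0\text{ for }s\in T\}
$$
has $f=0$ as its only feasible point. By LP duality, there are $y\in\mathbb R_+^{\mathcal S}$ and $\mu\in\mathbb R_+^T$ such that
$$
\mathbf 1^Tf=\sum_{s\in T}\mu_s\Delta f(s)-y^Tf\qquad\text{for all }f\in\mathcal L.
$$
Extended by zero, $\mu$ belongs to $D(c)$ with $c=\mathbf 1+y>0$.

Finally, take a vertex of the non-empty polytope $\{\mu\in D(c):\mu=0\text{ off }T\}$. Its support $T'$ indexes linearly independent functionals, and $T'$ is a transversal by the first paragraph. Since $\Omega$ is itself a transversal, $\tau\le M$. ∎

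*Proof of Lemma 3.* (a) No proper subset of $B$ is a transversal. By Lemma 2, the functionals indexed by $B$ therefore form a basis of the dual space of $\mathcal L$. This gives the existence and uniqueness of the $g_r$, and also (2). Taking $f=\mathbf 1$ in (2) gives $\sum_rg_r=\mathbf 1$.

For any $c$, the unique vector supported in $B$ that satisfies the equations in (1) has entries $\mu_r(c)=c^Tg_r$. By Lemma 2, $\mu(c_0)\ge0$ for some $c_0>0$. All $M$ entries are positive, since otherwise the support would be a smaller transversal. Suppose that some $g_r$ has a negative entry, and choose $c_1>0$ with $c_1^Tg_r<0$. On the segment from $c_0$ to $c_1$, let $c$ be the first point at which one of the $M$ entries vanishes. Then $c>0$ and $\mu(c)\in D(c)$. The support of $\mu(c)$ is a transversal with fewer than $M$ elements, a contradiction.

(b) Write $\alpha_r=\Delta g_r(s)$. These numbers sum to one, so $t$ is well defined. If $s\in B$, then $t=s$, and (3) follows from $g_r\ge0$.

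Let $s\notin B$, and put $B'=(B\setminus\{t\})\cup\{s\}$ and $\theta=\mathbf 1^Tg_t/\alpha_t$. Define $\mu_s=\theta$, $\mu_r=\mathbf 1^Tg_r-\theta\alpha_r$ for $r\in B$, and $\mu=0$ elsewhere. The choice of $t$ gives $\mu\ge0$ and $\mu_t=0$. By (2), $\Delta f(s)=\sum_r\alpha_r\Delta f(r)$ for all $f\in\mathcal L$, and so $\mu\in D(\mathbf 1)$. By Lemma 2, $B'$ is a base.

For $r\ne t$, consider $g'_r=g_r-(\alpha_r/\alpha_t)g_t$. We have $\Delta g'_r(r)=1$, and $\Delta g'_r=0$ on the rest of $B'$. Part (a), applied to $B'$, gives $g'_r\ge0$, which is (3). For $r=t$, (3) is an equality.

(c) Suppose the set contains no source set. Then its complement $\{s:\Delta h(s)\le0\}$ is a transversal, and by Lemma 2 it contains a base. Formula (2) for that base gives $h\le0$, contrary to the hypothesis. ∎

### B. Proofs of the claims in Section 4.2

*Proof of Claim 1.* Fix a satisfying assignment and choose a true literal $\ell(C)$ in each clause. The set
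$$
T=\{b_\ell:\ell\text{ true}\}\cup\{a_\ell:\ell\text{ false}\}\cup\{z_{C,\ell(C)}:C\text{ a clause}\}\cup\{p\}
$$
has $M-1$ elements. Suppose that $f=\Phi v\ge0$ and $\Delta f\le0$ on $T$. Then $v_0=f(o)\ge0$. The last column of the table gives, in turn,
$$
v_\ell\le0\ \ (\ell\text{ false}),\qquad v_\ell\le-\frac{v_0}{\lambda}\ \ (\ell\text{ true}),\qquad v_C\le-\frac{v_0}{1+\lambda},\qquad v_\star\le-Hv_0 .
$$
Hence
$$
0\le(1+\eta)f(q)=\eta v_0+v_\star\le-\frac Hm\,v_0 ,
$$
and so $v_0=0$. All entries of $v$ are then non-positive. Since $\Phi\ge0$, we get $f\le0$, and thus $f=0$. This shows that $T$ is a transversal. ∎

*Proof of Claim 2.* Suppose that $T$ is a transversal with $|T|\le M-1$. By the table, the columns of $\Phi$ indexed by $\ell$, $C$ and $\star$ have the source sets
$$
\{a_\ell,b_\ell\},\qquad\{z_{C,\ell}:\ell\in C\},\qquad\{p,q\}.
$$
These $M-1$ sets are disjoint. So $T$ consists of exactly one element of each, and $o\notin T$.

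The sum of the columns indexed by $\ell$ and $\bar\ell$ has source set $\{a_\ell,a_{\bar\ell}\}$. Hence $T$ cannot contain both $b_\ell$ and $b_{\bar\ell}$. Call $\ell$ *selected* if $b_\ell\in T$. Then some truth assignment makes all the selected literals true.

For each clause, let $\ell(C)$ be the literal with $z_{C,\ell(C)}\in T$. Let $\sigma$ be the fraction of clauses for which $\ell(C)$ is selected. As the formula is unsatisfiable, $\sigma\le1-1/m$. Define
$$
v_0=1,\qquad v_\ell=\begin{cases}-1/\lambda,&\ell\text{ selected},\\0,&\text{otherwise},\end{cases}\qquad v_C=\frac{\lambda v_{\ell(C)}}{1+\lambda},\qquad v_\star=-H\sigma,
$$
and put $f=\Phi v$. Note that $\bar v=-\sigma/(1+\lambda)$.

From the table, $\Delta f=0$ at $b_\ell$ for each selected $\ell$, at each $z_{C,\ell(C)}$, and at $p$. Also $\Delta f\le0$ at every $a_\ell$, and $\Delta f(q)\le0$ because $\eta\le\lambda$. So $\Delta f\le0$ on $T$.

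It remains to check that $f\ge0$. We have $f(o)=1$, and since $\lambda^2+\lambda\ge1$,
$$
f(a_\ell)\ge\frac{\lambda^2+\lambda-1}{\lambda}\ge0,\qquad f(b_\ell)\ge\lambda^2,\qquad f(z_{C,\ell})\ge\lambda^2+\lambda-1\ge0 .
$$
As $\Delta f(p)=0$, the value $f(p)$ is $\lambda$ times an average of the values $f(z_{C,\ell})$, and so it is non-negative. Finally,
$$
f(q)=\frac{H\,(1-1/m-\sigma)}{1+\eta}\ge0 .
$$
Thus $\operatorname{src}(f)$ is a source set disjoint from $T$, a contradiction. Therefore $\tau\ge M$, and Lemma 2 gives $\tau=M$. ∎
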